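# Whole Examples Suffice: Near-Optimal Unbiased Backpropagation at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much variance an unbiased backward pass must add when it may apply each weight matrix to only $r$ vectors per minibatch. Our method backpropagates a random subset of the examples exactly and reconstructs the whole batch linearly. The subset is drawn from a determinantal process whose ridge parameter follows an arcsine law. Given the Gram matrix of the per-example gradients, $1.21\,r$ examples on average achieve the variance of the best unbiased rank-$r$ approximation of the final result, whatever the depth. In wide Gaussian networks this Gram matrix is known before the backward pass, and we prove that no adaptive algorithm with $r$ matrix-vector products per layer does better. Finally we show that sketches which are unbiased layer by layer can miss this optimum by a factor proportional to the depth, however they are coordinated.

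## 1 Introduction

The backward pass of a neural network multiplies every weight matrix by $B$ vectors, one per example of the minibatch. Bakong, Massoulié, Oyallon and Scaman (2026) lower this cost by inserting an unbiased sketch of rank $r$ into each vector-Jacobian product (VJP), and they find the sketch of least variance for one layer. On their larger models, this locally optimal sketch does not always beat simpler ones. They conjecture that locality is the cause, and they ask for sketches coordinated across layers.

This paper addresses the end-to-end problem. Our benchmark is an oracle that runs the exact backward pass for free and then compresses the result once, optimally, to rank $r$. No cascade of rank-$r$ sketches can beat it. It may also seem out of reach, because each nonlinearity restores full rank and forces another compression. We show that a budget 21% larger is enough to match it.

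Let the columns of $Y$ be the per-example gradients. We construct a random $B\times B$ matrix $R$ with $\mathbb E R=I$ whose rows vanish outside a small set $S$. Computing $YR$ requires backpropagating only the examples in $S$, so no error accumulates along the way.

**Contributions.** **(1)** For any architecture, we give an exactly unbiased estimator that backpropagates $\frac{1+\sqrt2}{2}r$ examples on average. It matches the oracle when given $Y^\top Y$ and tolerates an approximate Gram matrix (Theorem 3.1). **(2)** In wide Gaussian networks it needs no side information, and it matches or beats every unbiased algorithm that makes $r$ matrix-vector products per layer (Theorem 4.1). **(3)** We extend the lower bound to summed weight gradients. Once depth has decorrelated the examples, importance sampling of examples is asymptotically optimal (Corollary 4.3). **(4)** We prove that layerwise unbiasedness itself can cost a factor $\Omega(L)$ at depth $L$ (Theorem 5.1 and Corollary 5.3).

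Related work is reviewed in Section 7, and the deferred proofs are in the Appendix.

## 2 Backpropagation under a Rank Budget

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\circ$ for the entrywise product, and $\operatorname{diag}K$ for the diagonal part of $K$. A *correlation matrix* is positive semidefinite with unit diagonal.

### 2.1 Variance of a Single Compression

The *variance* of an unbiased estimator $\widehat Y$ of $Y\in\mathbb R^{m\times B}$ is $\mathbb E|\widehat Y-Y|^2$. Up to a factor $1/B$, this is the $\mathsf L^2$ distortion of Bakong et al., measured here against the exact end-to-end gradients.

For a $B\times B$ matrix $K\succeq0$ with eigenvalues $\sigma_i^2$, and with the convention $0/0=0$, define
$$
\mathcal V(K,r)=\min\Big\{\sum_i\Big(\frac{\sigma_i^2}{p_i}-\sigma_i^2\Big):\ p\in[0,1]^B,\ \sum_ip_i\le r\Big\}.
$$
This quantity is nondecreasing and homogeneous of degree one in $K$. For $\tau>0$, define also
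$$
\omega_\tau(\sigma)=\tau^2-(\tau-\sigma)_+^2,\qquad \Omega_\tau(K)=\sum_i\omega_\tau(\sigma_i)\le\tau^2\operatorname{rank}K .
$$
The next lemma is the expected-rank form of a known result (Benzing et al., 2019; Barnes et al., 2025; Bakong et al., 2026).

**Lemma 2.1 (Oracle variance).**

(i) $\mathcal V(K,r)=\sup_{\tau>0}\{\Omega_\tau(K)-\tau^2r\}$.

(ii) The map $X\mapsto|X|^2+\Omega_\tau(X^\top X)$ is convex.

(iii) The least variance of an unbiased estimator of $Y$ with expected rank at most $r$ is $\mathcal V(Y^\top Y,r)$.

By comparison, *importance sampling* keeps each example $a$ independently with probability $p_a$ and divides it by $p_a$. Its best variance is $\mathcal V(\operatorname{diag}Y^\top Y,r)$, which can be arbitrarily larger.

### 2.2 Gradient Computation in a Wide Network

Sections 4 and 5 concern a network of width $n$ with activation $\phi$. Layers are numbered in the order in which the backward pass visits them. From the first-layer preactivations $z_{a,L+1}\in\mathbb R^n$ of example $a\in[B]$, the forward pass computes
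$$
z_{a,l}=J_l^\top\phi(z_{a,l+1})\quad(l=L,\dots,1),\qquad f_a=\langle\xi,\phi(z_{a,1})\rangle .
$$
The *gate* $D_{a,l}$ is the diagonal matrix with entries $\phi'(z_{a,l})$. Given output cotangents $v_a\ne0$, the backward pass computes
$$
y_{a,0}=v_a\xi,\qquad g_{a,l}=D_{a,l}\,y_{a,l-1},\qquad y_{a,l}=J_l\,g_{a,l}.
$$
Let $G_l$ and $Y_l$ be the $n\times B$ matrices with these columns.

**Assumption 2.2 (Wide Gaussian network).** The quantities $B,L,v$ are fixed, $\phi'$ is bounded, and $n\to\infty$. The entries of $\xi,J_1,\dots,J_L$ are i.i.d. $\mathcal N(0,1/n)$, independently of the $z_{a,L+1}$. For each $l$, the matrix $\big(\frac1n\operatorname{tr}D_{a,l}D_{b,l}\big)_{ab}$ converges in probability to a deterministic correlation matrix $C_l\succ0$.

This is the usual setting of the neural tangent kernel (Jacot et al., 2018). The unit diagonal is only a normalization, since a positive diagonal can be absorbed into $v$. Set
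$$
K_l=(vv^\top)\circ C_1\circ\dots\circ C_l .
$$
Then $Y_l^\top Y_l\to K_l$ (Lemma A.2). The $C_l$ are limits of forward quantities, so finding $K_l$ requires no backward pass.

### 2.3 Gradient Estimation in a Wide Network

An *algorithm* is given $v$, $\xi$ and all forward preactivations. It makes calls $q\mapsto J_lq$ and $q\mapsto J_l^\top q$, adaptively and in any order. Randomness and all other computation are free. It has *budget* $r$ if the expected number of calls to each $J_l$ is at most $r$. It is *unbiased* if, conditionally on the network, its mean output is the target. Budget and variance are averaged over the network and the algorithm's coins.

Exact backpropagation has budget $B$. Applying each $J_l$ to a matrix of rank $r$ has budget $r$.

## 3 Randomized Vector-Jacobian Products from Whole Examples

This section makes no assumption on the network. Let
$$
c=\tfrac{1+\sqrt2}{2}<1.21 .
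$$
For $S\subseteq[B]$, let $K_S$ be the principal submatrix of $K$, and let $K_S^+$ be its inverse padded with zeros to size $B\times B$. For $S=\varnothing$ we set $\det K_S=1$ and $K_S^+=0$.

> **Algorithm 1 (Determinantal backpropagation).** The inputs are $0<r<B/c$ and a matrix $K\succ0$ with eigenvalues $\sigma_i^2$, which serves as a guess for $Y^\top Y$.
>
> 1. Find $t>0$ with $\sum_i\sigma_i/\sqrt{\sigma_i^2+t^2}=cr$, and set $M=(K^2+t^2K)^{1/2}$.
> 2. Draw $\theta$ uniformly in $(0,\pi/2)$, and set $\lambda=t^2\sin^2\theta$.
> 3. Draw $S\subseteq[B]$ with probability $\det(K_S/\lambda)/\det(I+K/\lambda)$.
> 4. Backpropagate the examples in $S$, and return $\widehat Y=YR$ with $R=K_S^+M$.

When $r\ge B/c$, we take $S=[B]$ and $R=I$. Steps 1 to 3 cost $O(B^3)$ operations (Kulesza & Taskar, 2012). At width $n$, the reconstruction costs $O(nB|S|)$, against $n^2|S|$ for the products at one layer.

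**Theorem 3.1 (Whole examples match the oracle).** Algorithm 1 satisfies $\mathbb E|S|=cr$, $\mathbb ER=I$, and
$$
\mathbb E\operatorname{tr}\big[(R-I)^\top K(R-I)\big]=\operatorname{tr}(M-K)\le\mathcal V(K,r).\tag{1}
$$
Thus $\widehat Y$ is unbiased for every $Y$. If $\alpha K\preceq Y^\top Y\preceq\beta K$ with $\alpha>0$, then
$$
\mathbb E|\widehat Y-Y|^2\le\frac\beta\alpha\,\mathcal V(Y^\top Y,r).
$$

*Proof.* Theorem 1 of Mutný et al. (2020) states that, for $K\succ0$ and the law in step 3, $\mathbb E[K_S^+\mid\lambda]=(K+\lambda I)^{-1}$. For $x>0$,
$$
\frac2\pi\int_0^{\pi/2}\frac{d\theta}{x+t^2\sin^2\theta}=\frac1{\sqrt{x(x+t^2)}} .
$$
Hence $\mathbb EK_S^+=M^{-1}$. This gives $\mathbb ER=I$ and
$$
\mathbb E|S|=\mathbb E\operatorname{tr}(KK_S^+)=\operatorname{tr}(KM^{-1})=cr .
$$
Since $K_S^+KK_S^+=K_S^+$, we also have $\mathbb E[R^\top KR]=M$, which proves the equality in (1).

Let $\gamma=\sqrt2-1$, so that $1/c=1-\gamma^2$ and $(1-\gamma)^2=2\gamma^2$. Set $\tau=t/(1-\gamma)$. We claim that, for $\sigma\ge0$ and $\rho=\sqrt{\sigma^2+t^2}$,
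$$
\sigma\rho-\sigma^2+\frac{\tau^2}{c}\,\frac\sigma\rho\le\omega_\tau(\sigma).\tag{2}
$$
By homogeneity we may take $\tau=1$, so that $t^2=2\gamma^2$.

- If $\sigma\ge1$, then $\sigma\rho-\sigma^2\le t^2/2=\gamma^2$ and $\sigma/(c\rho)\le1-\gamma^2$. The sum is at most $1=\omega_1(\sigma)$.
- If $\sigma\le1$, then $\omega_1(\sigma)=2\sigma-\sigma^2$. It suffices that $\rho+(1-\gamma^2)/\rho\le2$, which is equivalent to $|\rho-1|\le\gamma$. This holds because $1-\gamma\le\rho\le\sqrt{1+2\gamma^2}\le1+\gamma$.

Summing (2) over the spectrum gives $\operatorname{tr}(M-K)\le\Omega_\tau(K)-\tau^2r\le\mathcal V(K,r)$. For the last claim, the variance is at most $\beta\,\mathcal V(K,r)$, and $K\preceq Y^\top Y/\alpha$. ∎

If $Y^\top Y$ is singular, taking $K=Y^\top Y+\varepsilon I$ gives the oracle bound in the limit $\varepsilon\to0$.

**Why the Ridge Is Random.** With a fixed $\lambda$, the unbiased choice $R=K_S^+(K+\lambda I)$ has variance $\lambda B$ when $K=Y^\top Y$. It pays $\lambda$ for every direction, however weak. Under the arcsine law, a weak direction costs at most $t\sigma_i$, which is the order that the oracle pays.

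Some increase in the budget is unavoidable for methods that select examples.

**Proposition 3.2.** There are $Y$ and $r$ with the following property. Suppose an unbiased estimator has its columns in the span of the columns of $Y$ indexed by a random set $S$, and has variance at most $\mathcal V(Y^\top Y,r)$. Then $\mathbb E|S|>1.07\,r$.

## 4 Optimality among All Unbiased Algorithms

A general algorithm may mix examples, revisit layers, exploit the gates and return a matrix of full rank. Lemma 2.1 does not apply to it. Its variance nevertheless obeys the same bound.

**Theorem 4.1 (Optimal variance at every depth).** Under Assumption 2.2, the following hold for every $r>0$.

(i) Every unbiased algorithm for $Y_L$ with budget $r$ satisfies
$$
\liminf_n\mathbb E|\widehat Y-Y_L|^2\ge\mathcal V(K_L,r).
$$

(ii) Run Algorithm 1 with $K=K_L$, and set $\widehat Y_l=Y_l\,(R\circ C_{l+1}\circ\dots\circ C_L)$. These estimators are unbiased at every width, their joint budget is at most $cr$, and for every $l\le L$,
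$$
\limsup_n\mathbb E|\widehat Y_l-Y_l|^2\le\mathcal V(K_L,r).
$$

The least budget needed for a given variance is thus determined, within a factor $1.21$, by the spectrum of $K_L$. Depth enters only through this matrix, and one subset serves all layers.

**Weight Gradients.** Part (i) is a case of a bound for targets of the form
$$
T=\sum_aE_a\,y_{a,L}.
$$
Here the *readouts* $E_a$ are linear maps determined by the forward pass. We assume that $\sup_n\mathbb E\|E_a\|^4<\infty$, and that $\big(\frac1n\operatorname{tr}E_a^\top E_b\big)_{ab}$ converges in probability to a deterministic correlation matrix $C_{L+1}\succ0$.

For unit inputs $x_a$, the gradient of the input weights corresponds to $E_ay=D_{a,L+1}\,y\,x_a^\top$. The gradient of a hidden matrix has the same form after cutting the chain there and normalizing.

**Proposition 4.2 (Bound at any layer).** Fix $l\in[L]$ and let $C_{>l}=C_{l+1}\circ\dots\circ C_{L+1}$. Suppose an unbiased algorithm for $T$ makes at most $r$ expected calls to $J_l$, with no limit on its other calls. Then
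$$
\liminf_n\mathbb E|\widehat T-T|^2\ge\mathcal V\big(C_{>l}^{1/2}K_lC_{>l}^{1/2},\,r\big).
$$

*Sketch of proof.* We test the output against a linear function of $J_l$, obtained by raising all singular values below $\tau$ to $\tau$. The posterior mean of this function is a martingale. Apart from a fixed allowance for the large singular values, each call increases its second moment by at most $\tau^2$. The Appendix gives the full argument.

Write $\mathcal V_{\rm IS}(r)=\mathcal V(\operatorname{diag}K_L,r)$. This is the limiting variance of importance sampling, both for $Y_L$ and for $T$.

**Corollary 4.3 (Summed gradients).**

(i) Let $\delta_j=\lambda_{\min}(C_j)$. For each $l\in[L]$, every unbiased algorithm for $T$ with budget $r$ has limiting variance at least
$$
\Big(1-\prod_{j=1}^{l}(1-\delta_j)\Big)\Big(1-\prod_{j=l+1}^{L+1}(1-\delta_j)\Big)\,\mathcal V_{\rm IS}(r).
$$

(ii) Multiply the cotangents by independent uniform signs $\epsilon_a$, so that the target is $\sum_a\epsilon_aE_ay_{a,L}$. With $\widehat Y_L$ as in Theorem 4.1(ii), the estimator $\sum_a\epsilon_aE_a\widehat y_{a,L}$ has limiting variance at most $\mathcal V(K_L,r)$. No unbiased algorithm with budget $r$ whose calls ignore the signs does better.

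When the $\delta_j$ are bounded below, part (i) with $l\approx L/2$ shows that the relative gain of any method over importance sampling is exponentially small in $L$. Large gains require gates that are strongly correlated across examples.

## 5 Limits of Locally Unbiased Sketches

Algorithm 1 is unbiased only after its final reconstruction. We now show that giving up unbiasedness at intermediate layers is necessary.

A *locally unbiased scheme* starts from $\widehat Y_0=Y_0$. At layer $l$ it forms $\widehat G_l=[D_{a,l}\widehat y_{a,l-1}]_a$, replaces it by a random matrix $X_l$, and sets $\widehat Y_l=J_lX_l$. We require
$$
\mathbb E[X_l\mid\mathcal H_l]=\widehat G_l,\qquad\mathbb E\operatorname{rank}X_l\le r .
$$
Here $\mathcal H_l$ consists of the whole forward pass, $\xi$, the matrices $J_1,\dots,J_{l-1}$, all earlier coins, and $J_l^\top J_l$. The matrix $X_l$ is any function of $\mathcal H_l$ and fresh coins.

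This class contains the rank-constrained, diagonal and proxy-based sketches of Bakong et al., and their column and sample masks. It also allows each sketch to be coordinated with all earlier sketches and all later gates.

**Theorem 5.1 (Cost of local unbiasedness).** Under Assumption 2.2, let $r\ge1$. Choose $0<\delta_l\le\lambda_{\min}(C_l)$ with $\sum_{l=1}^L\delta_l\le1$, and set $s=\sum_{l=1}^L\sqrt{\delta_l}$. Every locally unbiased scheme satisfies
$$
\liminf_n\mathbb E|\widehat Y_L-Y_L|^2\ge\frac s{s+1}\,\mathcal V_{\rm IS}\Big(\big(1+\tfrac2s\big)r\Big).
$$

If the gates have pairwise correlations $1-\delta_l$, the true gradients stay nearly parallel as long as $\sum\delta_l$ is small. Yet local sketches gain almost nothing over importance sampling once $\sum\sqrt{\delta_l}$ is large. The square root comes from the following inequality, which measures how a gate spreads the spectrum of a low-rank matrix.

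**Lemma 5.2.** If $\Gamma\succeq0$ and $C\succeq\delta I$ is a correlation matrix, with $\delta\ge0$, then
$$
\Omega_\tau(C\circ\Gamma)\ge\Omega_\tau(\Gamma)+\sqrt\delta\,\Omega_\tau(\operatorname{diag}\Gamma)-(\sqrt\delta+\delta)\,\tau^2\operatorname{rank}\Gamma .
$$

By Lemma 2.1(ii), an unbiased sketch can lower the expected value of $\Omega_\tau$ only by adding at least as much variance. The increments in Lemma 5.2 therefore accumulate over the layers, which leads to Theorem 5.1.

**Corollary 5.3 (A gap linear in the depth).** Take the leaky ReLU $\phi(z)=(z+\varepsilon|z|)/\sqrt{1+\varepsilon^2}$ with $\varepsilon=1/L$. Take orthonormal inputs, a standard Gaussian input layer, and $v_a=1$. Let $4\le r\le B/6$, and let $L$ exceed a sufficiently large absolute constant. Then, as $n\to\infty$:

- every locally unbiased scheme of expected rank $r$ has variance at least $B^2/(13r)$;
- Algorithm 1 with $\mathbb E|S|=r$ has variance at most $2B^2/(Lr)$.

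In particular, the locally optimal sketch is worse than Algorithm 1 by a factor of at least $L/26$ at the same budget.

## 6 Conclusion & Future Work

Given the Gram matrix of the gradients, selecting whole examples comes within 21% in budget of any unbiased low-rank backward pass. In wide Gaussian networks the same holds against all adaptive algorithms, while locally unbiased sketches can be much worse.

The results have three limitations. First, Algorithm 1 controls only the expected number of examples. Second, the bounds of Sections 4 and 5 concern random networks much wider than the batch. For trained networks Algorithm 1 remains unbiased, but its variance depends on the quality of $K$, which we have not tested experimentally. Third, for summed gradients with fixed signs and strongly correlated gates, we have no algorithm matching Proposition 4.2. The best constant for example selection, between $1.07$ and $1.21$, is also open.

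## 7 Related Work

**Unbiased Low-Rank Approximation.** The one-matrix optimum is due to Benzing et al. (2019), with simpler samplers by Barnes et al. (2025) and Bakong et al. (2026). Wang et al. (2018) sample singular components under an expected budget. These methods use the whole matrix, whereas Theorem 3.1 uses its Gram matrix and a few columns. The test matrix in Proposition 4.2 is the one from the lower bound of Benzing et al., as presented by Barnes et al.

**Randomized Backpropagation.** Oktay et al. (2021) sample paths of the computational graph and discuss the growth of variance with depth. Katharopoulos & Fleuret (2018) and Wang et al. (2024) sample examples by importance. Ciosek et al. (2025) debias predicted gradients with a few exact ones. Zhang et al. (2017) and Bardenet et al. (2021) draw minibatches from determinantal processes. To our knowledge, none of these works compares its estimator with all unbiased algorithms of the same cost.

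**Column Subset Selection.** Determinantal sampling gives near-optimal *biased* low-rank approximations (Deshpande et al., 2006; Guruswami & Sinop, 2012; Dereziński et al., 2020) and unbiased least-squares solutions (Dereziński & Warmuth, 2017). We rely on the expectation formula of Mutný et al. (2020). Randomizing an accuracy level to remove bias is the idea of Rhee & Glynn (2015). The arcsine mixture and its comparison with the unbiased optimum appear to be new.

**Wide Networks and Query Bounds.** The limits in Lemma A.2 are standard (Jacot et al., 2018; Yang, 2020), and we prove them for completeness. Conditioning a Gaussian matrix on adaptive products is also a standard technique (Simchowitz et al., 2018).

## A Proofs

### A.1 Proofs of Sections 2 and 3

**Proof of Lemma 2.1.** (i) We have $\omega_\tau(\sigma)=\min_{p\in[0,1]}\{\sigma^2/p-\sigma^2+\tau^2p\}$, attained at $p=\min(1,\sigma/\tau)$. Hence $\mathcal V(K,r)\ge\Omega_\tau(K)-\tau^2r$. If $r<\operatorname{rank}K$, equality holds for the $\tau$ with $\sum_i\min(1,\sigma_i/\tau)=r$. Otherwise $\mathcal V(K,r)=0$, and we let $\tau\to0$.

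(ii) The function $x^2+\omega_\tau(|x|)$ equals $2\tau|x|$ on $[-\tau,\tau]$ and $x^2+\tau^2$ outside. It is even and convex, and the sum of such a function over the singular values is convex in the matrix (Lewis, 1995).

(iii) Jensen's inequality and (ii) give $|Y|^2+\Omega_\tau(Y^\top Y)\le\mathbb E|\widehat Y|^2+\tau^2r$. The lower bound follows from (i). It is attained by keeping the $i$-th singular component with probability $p_i$ and dividing it by $p_i$. ∎

**Proof of Proposition 3.2.** Let $Y$ have columns $(1,\varepsilon)$ and $(1,-\varepsilon)$, and let $r=3/2$. The matrix $YY^\top$ is diagonal with entries $2$ and $2\varepsilon^2$, so $p=(1,\frac12)$ gives $\mathcal V(Y^\top Y,r)\le2\varepsilon^2$.

Let $P$ project onto the span of the selected columns, and let $\pi_i=\mathbb EP_{ii}$. Unbiasedness forces $\pi_i>0$. Let $H$ be $Y$ with row $i$ divided by $\pi_i$. Expanding $\mathbb E|\widehat Y-PH|^2\ge0$ gives
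$$
\mathbb E|\widehat Y-Y|^2\ge2(1/\pi_1-1)+2\varepsilon^2(1/\pi_2-1).
$$
With $q=\Pr(|S|=2)$ and $u=\Pr(S=\varnothing)$, we have
$$
1-\pi_1\ge\max\Big\{u,\ \frac{(1-q)\varepsilon^2}{1+\varepsilon^2}\Big\},\qquad\pi_2\le q+\varepsilon^2 .
$$
A variance of at most $2\varepsilon^2$ therefore forces $u\le\varepsilon^2$ and $\frac{1-q}{1+\varepsilon^2}+\frac1{q+\varepsilon^2}\le2$. As $\varepsilon\to0$, this gives $\mathbb E|S|=1+q-u\ge\frac{1+\sqrt5}2-o(1)>1.07\,r$. ∎

### A.2 Proofs of Section 4

Below, $Z$ denotes an $n\times n$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries. Let $\mathcal F$ be generated by the inputs and the forward preactivations. Let $Q_l$ project onto the orthogonal complement of $\{\phi(z_{a,l+1})\}_a$.

The forward pass reveals $J_l^0=(I-Q_l)J_l$ and never uses $Q_lJ_l$. Conditionally on $\mathcal F$, therefore, $\xi,Q_1J_1,\dots,Q_LJ_L$ are independent, and $Q_lJ_l$ has the law of $Q_lZ$. We also use that $|\xi|$ and $\|J_l\|$ have moments of every order bounded in $n$. The same then holds for $|Y_l|$, which provides the uniform integrability needed below.

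**Lemma A.1 (Isotropy).** Let $n\ge4B$, and let $Q$ be a fixed projection of corank at most $B$. There is a constant $\kappa$, depending only on $B$, such that the following hold.

(i) For fixed $G\in\mathbb R^{n\times B}$, we have $\mathbb E|G^\top Z^\top QZG-G^\top G|\le\kappa n^{-1/2}|G|^2$.

(ii) Fix $U=[u_a]$ and linear maps $E_a$ of norm at most $\mu$, and let $C'_{ab}=\frac1n\operatorname{tr}E_a^\top E_b$. Let $W=[w_a]$ have columns in the range of $Q$ and a law invariant under the orthogonal maps of that range. Then the Gram matrix $\Gamma$ of the vectors $u_a+E_aw_a$ satisfies
$$
\mathbb E\big[\,|\Gamma-U^\top U-C'\circ W^\top W|\ \big|\ W^\top W\big]\le\kappa n^{-1/2}\big(|U|^2+\mu^2|W|^2\big).
$$

*Proof.* Let $d=\operatorname{rank}Q$. In (i), entry $(a,b)$ of $G^\top Z^\top QZG$ has mean $\frac dn\langle g_a,g_b\rangle$ and variance at most $\frac2n|g_a|^2|g_b|^2$.

In (ii), we may write $W=O(W^\top W)^{1/2}$, where $O=[o_i]$ is an independent uniform orthonormal $B$-frame in the range of $Q$. The variable $o_i^\top E_a^\top E_bo_i$ has mean within $2B\mu^2/d$ of $C'_{ab}$ and variance at most $2\mu^4/d$. For $i\ne j$, the variable $o_i^\top E_a^\top E_bo_j$ has second moment at most $\mu^4/(d-1)$. Finally, $\langle u_a,E_bw_b\rangle$ has conditional second moment at most $\mu^2|u_a|^2|w_b|^2/d$. Expanding $\Gamma$ and summing these bounds proves the claim. ∎

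**Lemma A.2 (Kernel limits).** In probability, $G_l^\top G_l\to K_l$, $J_l^0G_l\to0$ and $Y_l^\top Y_l\to K_l$. Moreover, the maps
$$
E_a^{(l)}=E_aJ_LD_{a,L}\cdots J_{l+1}D_{a,l+1}
$$
satisfy $\frac1n\operatorname{tr}E_a^{(l)\top}E_b^{(l)}\to(C_{>l})_{ab}$.

*Proof.* We use induction on $l$. Suppose $Y_{l-1}=W+o_P(1)$ and $W^\top W\to K_{l-1}$, where $W=Q_{l-1}J_{l-1}G_{l-1}$, or $W=\xi v^\top$ when $l=1$.

Given $\mathcal F$ (and $G_{l-1}$ if $l>1$), the matrix $W$ is invariant as in Lemma A.1(ii). Hence $G_l^\top G_l\to C_l\circ K_{l-1}=K_l$. The columns of $W$ are conditionally centered Gaussian, with covariance of norm $O_P(1/n)$. The $\mathcal F$-measurable matrix $J_l^0D_{a,l}$ has rank at most $B$ and norm $O_P(1)$. Hence $J_l^0G_l\to0$, and Lemma A.1(i) completes the step.

Now run the same induction from layer $l+1$, with an independent copy $\xi'$ of $\xi$ and unit cotangents. Finish with Lemma A.1(ii) applied to the readouts. This gives $\langle E_a^{(l)}\xi',E_b^{(l)}\xi'\rangle\to(C_{>l})_{ab}$. By Lemma A.1(ii), conditionally on the network, this inner product differs from the normalized trace by $o_P(1)$. ∎

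The main step of the lower bound holds at finite width.

**Lemma A.3 (One Gaussian layer).** Let $n\ge B$ and $J=J^0+QZ$, with $J^0$ and the projection $Q$ fixed. Fix $G=[g_a]$ and maps $E_a$ of norm at most $\mu$. Set
$$
\Theta_{ab}=\tfrac1n\operatorname{tr}(QE_a^\top E_bQ),\qquad\Lambda=\Theta^{1/2}G^\top G\,\Theta^{1/2}.
$$
Suppose $\Theta\succ0$ and
$$
n\tau^2\lambda_{\min}(\Theta)\ge B\mu^2(\operatorname{tr}\Lambda+B\tau^2).\tag{3}
$$
If an unbiased algorithm for $T=\sum_aE_aJg_a$ makes $N$ calls to $J$ or $J^\top$, then
$$
\mathbb E|\widehat T-T|^2+\tau^2\,\mathbb EN\ge\Omega_\tau(\Lambda).
$$

*Proof.* Subtracting known terms, we may assume $J^0=0$. We may also assume that the left side is finite. For $H=[h_a]$, let $T_H=\sum_aE_aQZh_a$. Then $\mathbb E\langle T_G,T_H\rangle=\operatorname{tr}(G\Theta H^\top)$. Take a singular value decomposition $G\Theta^{1/2}=\sum_{i=1}^B\sigma_iu_iw_i^\top$, and define $H$ by
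$$
H\Theta^{1/2}=\sum_i\max(\sigma_i,\tau)\,u_iw_i^\top .
$$

Given the coins and the answers so far, $J$ has the law of $\bar J+Q'ZP'$, with $\bar J$ known and with known projections $Q'\preceq Q$ and $P'$. This follows by induction from $(\bar J,Q',P')=(0,Q,I)$, because orthogonal components of a Gaussian matrix are independent. A call that reveals something new is equivalent to one of the following two. In each, $\zeta\sim\mathcal N(0,I/n)$ is independent of the past.

*A call $Jq$, with $q$ a unit vector in the range of $P'$.* It adds $Q'\zeta q^\top$ to $\bar J$ and removes $qq^\top$ from $P'$. The posterior mean of $T_H$ changes by $\sum_a\langle q,h_a\rangle E_aQ'\zeta$. Since $Q'\preceq Q$, the conditional second moment of this change is at most
$$
q^\top H\Theta H^\top q\le\tau^2+\sum_i(\sigma_i^2-\tau^2)_+\langle q,u_i\rangle^2 .
$$

*A call $J^\top p$, with $p$ a unit vector in the range of $Q'$.* It adds $p\,\zeta^\top P'$ to $\bar J$ and removes $pp^\top$ from $Q'$. The posterior mean changes by $\sum_a\langle P'\zeta,h_a\rangle E_ap$, whose conditional second moment is at most $B\mu^2|H|^2/n$. Since $|H|^2\le(\operatorname{tr}\Lambda+B\tau^2)/\lambda_{\min}(\Theta)$, this is at most $\tau^2$ by (3).

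The successive vectors $q$ are orthonormal, and martingale increments are orthogonal. The final posterior mean $\bar T_H$ therefore satisfies
$$
\mathbb E|\bar T_H|^2\le\tau^2\,\mathbb EN+\sum_i(\sigma_i^2-\tau^2)_+ .
$$
The output is a function of the coins and answers, and it is unbiased. Hence
$$
\mathbb E\langle\widehat T,\bar T_H\rangle=\mathbb E\langle\widehat T,T_H\rangle=\mathbb E\langle T,T_H\rangle=\sum_i\sigma_i\max(\sigma_i,\tau).
$$
Expand $\mathbb E|\widehat T-\bar T_H|^2\ge0$ and subtract $\mathbb E|T|^2=\sum_i\sigma_i^2$. This gives
$$
\mathbb E|\widehat T-T|^2+\tau^2\mathbb EN\ge\sum_i\big[2\sigma_i\max(\sigma_i,\tau)-(\sigma_i^2-\tau^2)_+-\sigma_i^2\big]=\Omega_\tau(\Lambda).\qquad∎
$$

**Proof of Proposition 4.2.** Fix $\tau>0$. Condition on $\mathcal F$, $\xi$ and all $J_k$ with $k\ne l$. Then $T=\sum_aE_a^{(l)}J_lg_{a,l}$ has the form in Lemma A.3, with $\mu=O_P(1)$.

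Since $Q_l$ has corank at most $B$, Lemma A.2 gives $\Theta\to C_{>l}\succ0$ and $\Lambda\to\Lambda_\infty=C_{>l}^{1/2}K_lC_{>l}^{1/2}$ in probability. Thus (3) holds with probability tending to one. Since $\Omega_\tau$ is bounded and continuous, taking expectations gives
$$
\liminf_n\mathbb E|\widehat T-T|^2\ge\Omega_\tau(\Lambda_\infty)-\tau^2r .
$$
Lemma 2.1(i) concludes. ∎

**Proof of Theorem 4.1.** (i) Apply Proposition 4.2 with $l=L$ and $E_ay=ye_a^\top$, where $e_a$ is the $a$-th basis vector of $\mathbb R^B$. Then $T=Y_L$ and $C_{L+1}=I$.

(ii) Let $C=C_{l+1}\circ\dots\circ C_L$, taken to be the all-ones matrix if $l=L$. Let $R'=R\circ C$. Its rows vanish outside $S$, and $\mathbb ER'=I\circ C=I$. This proves the claims on budget and bias.

If $k_a$ is column $a$ of $C$, then $C\succeq k_ak_a^\top$ because $C_{aa}=1$. By the Schur product theorem, $K_L=K_l\circ C\succeq K_l\circ k_ak_a^\top$. Evaluating both quadratic forms at $Re_a$ and summing over $a$ gives
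$$
\operatorname{tr}(R'^\top K_lR')\le\operatorname{tr}(R^\top K_LR).
$$
Moreover, $R$ is independent of the network, $\mathbb EY_l^\top Y_l\to K_l$, and $\operatorname{tr}K_l=\operatorname{tr}K_L$. By Theorem 3.1, the limiting variance is
$$
\mathbb E\operatorname{tr}(R'^\top K_lR')-\operatorname{tr}K_l\le\mathcal V(K_L,r).\qquad∎
$$

**Proof of Corollary 4.3.** (i) Write $C_j=(1-\delta_j)C_j'+\delta_jI$, with $C_j'$ a correlation matrix. The entrywise product over any set of indices is then at least $\big(1-\prod_j(1-\delta_j)\big)I$. Let $\eta$ and $\eta'$ be the two factors in the statement. The matrix in Proposition 4.2 has the same spectrum as
$$
K_l^{1/2}C_{>l}K_l^{1/2}\succeq\eta'K_l\succeq\eta\eta'\operatorname{diag}K_L .
$$
Monotonicity and homogeneity of $\mathcal V$ give the bound.

(ii) Averaging over the signs, the variance of our estimator is $\sum_a\mathbb E|E_aY_L(R-I)e_a|^2$. The matrix $R$ takes finitely many values. Applying Lemmas A.1(ii) and A.2 to each shows that the variance tends to $\mathbb E\operatorname{tr}[(R-I)^\top K_L(R-I)]\le\mathcal V(K_L,r)$.

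Conversely, let $\widehat T(\epsilon)$ be the output of an unbiased algorithm whose calls ignore the signs. The same calls determine $\widehat T_a=\mathbb E_\epsilon[\epsilon_a\widehat T(\epsilon)]$, which is unbiased for $E_ay_{a,L}$. By Bessel's inequality, the variance of $\widehat T$ is at least $\sum_a\mathbb E|\widehat T_a-E_ay_{a,L}|^2$. Now apply Proposition 4.2 with $l=L$ to the readouts $y\mapsto E_ay\otimes e_a$, whose limiting kernel is $I$. ∎

### A.3 Proofs of Section 5

**Proof of Lemma 5.2.** The function $x\mapsto\omega_\tau(\sqrt x)$ is concave and nondecreasing. The function $\omega_\tau$ is concave and vanishes at zero, so $\Omega_\tau(\alpha K)\ge\sqrt\alpha\,\Omega_\tau(K)$ for $\alpha\in[0,1]$.

Let $\Delta=\operatorname{diag}\Gamma$ and $k=\operatorname{rank}\Gamma$. Write $C=(1-\delta)C'+\delta I$, with $C'$ a correlation matrix. Then $C\circ\Gamma=C'\circ\Gamma'$, where $\Gamma'=(1-\delta)\Gamma+\delta\Delta$. For a correlation matrix $C'$ and a symmetric $\Gamma'$, the spectrum of $C'\circ\Gamma'$ is majorized by that of $\Gamma'$ (Bapat & Sunder, 1985). By concavity, $\Omega_\tau(C\circ\Gamma)\ge\Omega_\tau(\Gamma')$.

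Let $P$ project onto the range of $\Delta^{1/2}\Gamma$, and set $\Delta'=\Delta^{1/2}(I-P)\Delta^{1/2}$. Then $0\preceq\Delta'\preceq\Delta$ and $\Delta'\Gamma=0$. Since $\Gamma$ and $\Delta'$ have orthogonal ranges,
$$
\Omega_\tau(\Gamma')\ge\Omega_\tau\big((1-\delta)\Gamma\big)+\Omega_\tau(\delta\Delta')\ge(1-\delta)\,\Omega_\tau(\Gamma)+\sqrt\delta\,\Omega_\tau(\Delta').
$$
The difference $\Delta-\Delta'$ has rank at most $k$, so eigenvalue interlacing gives $\Omega_\tau(\Delta')\ge\Omega_\tau(\Delta)-\tau^2k$. Together with $\Omega_\tau(\Gamma)\le\tau^2k$, this proves the lemma. ∎

**Proof of Theorem 5.1.** Choose $\varepsilon_n\to0$ such that, with probability tending to one, every empirical gate kernel is within $\varepsilon_n$ of its limit. We condition throughout on this event, which belongs to $\mathcal F$. Doing so increases the variance and the expected ranks by a factor of at most $1+o(1)$. It suffices to consider a subsequence along which the conditional variance tends to a finite limit $V$. The scheme is unbiased given the network, so
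$$
\mathbb E|\widehat Y_L|^2\to|v|^2+V .
$$

*Propagation of Gram matrices.* Set
$$
W_0=\xi v^\top,\qquad W_l=Q_lJ_lX_l,\qquad\overline W_l=Q_lJ_l\widehat G_l,\qquad\Gamma_l=W_l^\top W_l .
$$
Averaging $W_l$ over the coins of layer $l$ gives $\overline W_l$.

Multiplying $Q_lJ_l$ on the left by an orthogonal map of the range of $Q_l$ preserves its conditional law and leaves $J_l^\top J_l$ unchanged. So, given $\mathcal H_l$ and the coins of layer $l$, the matrix $W_l$ is invariant as in Lemma A.1(ii). The same holds for $W_0$ given $\mathcal F$.

Column $a$ of $\widehat G_l$ is $u_a+D_{a,l}W_{l-1}e_a$, where $u_a=D_{a,l}J^0_{l-1}X_{l-1}e_a$, or $u_a=0$ when $l=1$. Apply Lemma A.1(ii) to $\widehat G_l$, and then Lemma A.1(i) to $\overline W_l$. This yields
$$
\mathbb E\big|\overline W_l^\top\overline W_l-U^\top U-C_l\circ\Gamma_{l-1}\big|\le o(1)\,\mathbb E\big(|U|^2+|W_{l-1}|^2\big).
$$
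Taking traces in the conditional bounds and using Jensen's inequality also gives
$$
\mathbb E|W_l|^2\ge\mathbb E|\overline W_l|^2\ge(1-o(1))\,\mathbb E\big(|U|^2+|W_{l-1}|^2\big).
$$
Since $|W_L|\le|\widehat Y_L|$, all these moments are bounded. We conclude that
$$
\mathbb E\operatorname{tr}\Gamma_l\le|v|^2+V+o(1),\qquad\overline W_l^\top\overline W_l+\rho_nI\succeq C_l\circ\Gamma_{l-1},\tag{4}
$$
for random variables $\rho_n\ge0$ with $\mathbb E\rho_n\to0$.

*Two potentials.* Fix $\tau>0$, and let
$$
\Psi(K)=\operatorname{tr}K+\Omega_\tau(K),\qquad\Psi_{\rm d}(K)=\Psi(\operatorname{diag}K).
$$
Both are nondecreasing in $K$, and both grow by at most $B(\rho+2\tau\sqrt\rho)$ when $\rho I$ is added to $K$. At $K=W^\top W$, both are convex in $W$, by Lemma 2.1(ii) applied to $W$ or to each of its columns. Jensen's inequality and (4) give
$$
\mathbb E\Psi(\Gamma_l)\ge\mathbb E\Psi(C_l\circ\Gamma_{l-1})-o(1),\tag{5}
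$$
and the same inequality for $\Psi_{\rm d}$.

The product with $C_l$ leaves the diagonal unchanged, so $\mathbb E\Psi_{\rm d}(\Gamma_l)$ is nondecreasing in $l$ up to $o(1)$. Its initial value tends to $|v|^2+\Omega^*$, where $\Omega^*=\Omega_\tau(\operatorname{diag}K_L)$. Subtracting the trace bound in (4), we obtain
$$
\mathbb E\,\Omega_\tau(\operatorname{diag}\Gamma_l)\ge\Omega^*-V-o(1)\qquad(0\le l\le L).
$$

*Summation over layers.* Every $\Gamma_l$ has expected rank at most $r+o(1)$, including $\Gamma_0$ because $r\ge1$. By (5) and Lemma 5.2,
$$
\mathbb E\Psi(\Gamma_l)-\mathbb E\Psi(\Gamma_{l-1})\ge\sqrt{\delta_l}\,(\Omega^*-V)-(\sqrt{\delta_l}+\delta_l)\,\tau^2r-o(1).
$$
At the two ends, $\mathbb E\Psi(\Gamma_0)\ge|v|^2$ and $\mathbb E\Psi(\Gamma_L)\le|v|^2+V+\tau^2r+o(1)$. Summing over $l$ and using $\sum\delta_l\le1$ gives
$$
V+\tau^2r\ge s(\Omega^*-V)-(s+1)\tau^2r .
$$
Equivalently, $V\ge\frac s{s+1}\big[\Omega^*-\tau^2(1+\frac2s)r\big]$. Taking the supremum over $\tau$ completes the proof. ∎

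**Proof of Corollary 5.3.** By the law of large numbers, layer by layer, the preactivation coordinates of two distinct examples are asymptotically standard Gaussians $z,z'$ with some correlation $\rho_l$. These correlations satisfy
$$
\rho_{L+1}=0,\qquad\rho_{l-1}=\frac{\rho_l+\varepsilon^2\,\mathbb E|zz'|}{1+\varepsilon^2}\in[0,\rho_l+\varepsilon^2].
$$
Thus $0\le\rho_l\le1/L$. Since $\phi'(z)=(1+\varepsilon\operatorname{sign}z)/\sqrt{1+\varepsilon^2}$, Assumption 2.2 holds with
$$
C_l=(1-\delta_l)\mathbf 1\mathbf 1^\top+\delta_lI,\qquad\delta_l=\frac{\varepsilon^2}{1+\varepsilon^2}\Big(1-\frac2\pi\arcsin\rho_l\Big).
$$
Hence $\sum\delta_l\le1/L$ and $s=1-O(1/L)$.

Here $\mathcal V_{\rm IS}(x)=B(B/x-1)$ for $x\le B$. Since $B\ge6r$, Theorem 5.1 gives the lower bound $(1-O(1/L))\,B^2/(12r)$, which is at least $B^2/(13r)$ for large $L$.

For the upper bound, $K_L=(1-\eta)\mathbf 1\mathbf 1^\top+\eta I$ with $\eta\le\sum\delta_l\le1/L$. Run Algorithm 1 with parameter $r/c$. In the definition of $\mathcal V$, give probability one to the top eigenvalue and share the remaining budget equally. Theorem 4.1(ii) then bounds the limiting variance by
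$$
\mathcal V(K_L,r/c)\le\frac{\eta\,(B-1)^2}{r/c-1}\le\frac{2B^2}{Lr},
$$
because $r/c-1\ge r/2$ for $r\ge4$. ∎
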